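# Transient Power Sharing and Mode Preservation for Droop-Controlled BESSs with a Universal Gain Bound for Undirected Monotone Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing load in proportion to stored energy is meant to keep all battery energy storage systems (BESSs) discharging until they run empty together. On an AC network, however, load fluctuations cause nonlinear transients that can push a unit into charging. This paper bounds such transients for every fixed undirected network of first-order agents with continuous monotone couplings, started at equilibrium. For each $1<q<\infty$, the $L^q$ gain from input to state velocity is bounded by an explicit constant that depends only on $q$. Bounded inputs produce exponential tails that are also independent of size, topology, weights and nonlinearity.

The result is applied to lossless droop networks with fixed voltages, fixed shares and a common nominal frequency. Let each local load vary, arbitrarily fast, by at most a fraction $\delta$ of the local BESS's nominal output. While line angles stay within $\pi/2$, the share-weighted fraction of time spent charging is at most $e^{4-2/\delta}$, which is sharp up to the factor $e^4$. Under a static power-flow condition, a logarithmic margin on $\delta$ excludes both charging and loss of synchronism. With twice that margin, a droop law based on the State of Charge (SoC), given a gain floor, also empties all batteries simultaneously.

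## Nomenclature

| Symbol | Meaning |
|---|---|
| $e_i,\ S,\ E_a$ | stored energy, total stored energy, average SoC |
| $P_i,\ D_i,\ D$ | output power, local load, total nominal load |
| $\theta_i,\ \omega_i,\ \omega^*$ | phase angle, frequency, nominal frequency |
| $c_i,\ B_{ij}$ | share of unit $i$, coefficient of line $\{i,j\}$ |
| $\delta$ | amplitude of the fluctuation |
| $x,\ v,\ w$ | state, velocity and input of a monotone network |
| $f_{ij},\ U$ | coupling function, network potential |
| $s_+$ | $\max\{s,0\}$ |

## 1 Introduction

A group of BESSs should use all of its stored energy, and its members should not charge one another while doing so. An unintended change of mode wastes energy and adds battery cycles.

Both aims are met if all units have the same relative SoC variation rate. Meng et al. (2021) implement this allocation with distributed estimators. Zhang et al. (2026) derive from it an SoC-dependent droop gain, together with asymptotic and finite-time secondary controllers, so that no unit changes mode before depletion. Their analysis takes each output power to equal its commanded value. On an AC network the output is determined by the phase angles, and it leaves its assigned share whenever a load moves.

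Network effects have been studied from several directions. Simpson-Porco et al. (2013) identify droop networks with Kuramoto oscillators and characterize power limits in steady state. Tegling et al. (2016) evaluate quadratic transient costs for a linearized model. Lee et al. (2019) and Smith et al. (2022) give certificates for transient constraints, which are computed for a particular network.

However, these results do not say how strongly a nonlinear network can concentrate small load fluctuations on individual units. Mathematically, this is a question of maximal regularity. Two size-independent answers are classical: the $L^2$ estimate for convex gradient flows (Brezis, 1973), and the $L^q$ estimates for linear symmetric Markov semigroups (Lamberton, 1987). The first says little about peaks, and the second needs linearity. Linearizing along a trajectory gives time-varying coefficients, for which maximal regularity fails in general (Fackler, 2017). We know of no earlier bound for $q\ne2$ that is uniform over nonlinear couplings.

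This paper obtains such bounds by comparing each trajectory with its one-sided Lipschitz envelope in time. The envelope comes from the rising sun lemma of Riesz (1932), and Lipschitz truncations have served as test functions since Acerbi and Fusco (1984). The new observation is that these envelopes, formed separately at each node, give a term of the correct sign on every edge, whatever the coupling. The contributions are as follows.

(i) For fixed undirected first-order networks with continuous monotone couplings, started at equilibrium, we prove universal $L^q$, weak $L^1$ and exponential estimates (Theorem 1). The worst $L^q$ gain is $q/2+O(1)$ for $q\ge2$, and the exponential rate is optimal (Theorem 5).

(ii) For lossless fixed-share droop networks with line angles within $\pi/2$, the worst fraction of time spent in the wrong mode is determined up to an absolute factor (Theorems 3 and 5).

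(iii) Static power-flow feasibility, with a margin logarithmic in the size and conditioning of the network, implies synchronism and mode preservation under arbitrarily fast loads (Theorems 2 and 3). This extends to SoC-based droop with a gain floor, and then gives simultaneous depletion (Theorem 4).

Section 2 states the model and the problem. Section 3 proves the bounds. Section 4 constructs the cases that show their sharpness, and Section 5 concludes.

## 2 The Description of a BESS Network and Problem Statement

### 2.1 Droop-controlled BESSs on an AC network

Consider $n\ge2$ buses joined by a connected network of lossless lines, with fixed voltage magnitudes. Each bus carries a BESS and a load, and

$$P_i=D_i(t)+\sum_j B_{ij}\sin(\theta_i-\theta_j),\qquad \dot e_i=-P_i,\qquad \dot\theta_i=\omega_i .\tag{1}$$

Here $B_{ij}=B_{ji}>0$ on lines and $B_{ij}=0$ otherwise. Unit $i$ is charging when $P_i<0$. A vector $\theta\in\mathbb R^n$ is called *$\gamma$-cohesive* if $|\theta_i-\theta_j|\le\gamma$ on every line.

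### 2.2 Energy-proportional allocation and its droop laws

Let $e_i(0)>0$, $S=\sum_ie_i$ and $c_i=e_i(0)/S(0)$. If $P_i/e_i$ is the same for all units, then unit $i$ always supplies the share $c_i$ of the total load. The droop gain of Zhang et al. (2026), applied to the measured power, gives

$$\omega_i=\omega^*(t)-m\,\frac{P_i}{e_i},\tag{2}$$

with $m$ proportional to the average SoC $E_a$. Note that $E_a$ is a fixed positive linear combination of the $e_i$. Along the ideal trajectory $m/e_i$ is constant, and (2) reduces to the fixed-share law

$$\omega_i=\omega^*(t)-k\,\frac{P_i}{c_i},\qquad k>0 .\tag{3}$$

Both laws are treated below. The nominal frequency $\omega^*$ is any locally bounded measurable signal common to all units. Under (3) the energies do not affect the dynamics, and the batteries are taken to be large enough for the horizon considered.

**Assumption 1.** There are nominal loads $D_i^0$ with sum $D>0$ such that the initial angles $\theta^0$ are $\pi/2$-cohesive and

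$$\sum_jB_{ij}\sin(\theta^0_i-\theta^0_j)=c_iD-D_i^0 .$$

The loads are $D_i(t)=D_i^0+c_iD\,u_i(t)$, where $u_i$ is measurable, $|u_i|\le\delta$ and $0<\delta\le1$.

No limit is placed on the rate of change of the loads.

### 2.3 Objectives

**Problem 1.** Under Assumption 1, determine:

1. how large the relative deviation $P_i/(c_iD)-1$ can be in comparison with $u$;
2. how long the units can be charging, and how much energy they can absorb;
3. which amplitudes $\delta$ guarantee synchronism, discharge of every unit and simultaneous depletion.

## 3 Transient Bounds for Monotone Networks and Droop Control

### 3.1 Graph theory and monotone networks

On a finite undirected graph with nodes $1,\dots,n$, consider

$$c_i(\dot x_i-w_i)+\sum_{j\sim i}f_{ij}(x_i-x_j)=0,\qquad x(0)=0,\tag{4}$$

where $c_i\ge0$, $\sum_ic_i=1$, and $w$ is bounded and measurable. The graph may also contain a leader, node $0$, at which all vectors are set to zero.

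**Assumption 2.** Each $f_{ij}$ is continuous and nondecreasing, $f_{ij}(0)=0$, and $f_{ji}(s)=-f_{ij}(-s)$.

The last condition says that the flow leaving $i$ enters $j$. Couplings may differ between edges and need not be odd.

A *solution* on $[0,T]$ is a Lipschitz path that satisfies (4) almost everywhere (a.e.). If all $c_i>0$, there is exactly one (Brezis, 1973). Write $v=\dot x$. Extend $x,v,w$ by zero to $t<0$, so that (4) holds on $(-\infty,T]$. For functions of node and time, define

$$\int g\,d\mu=\sum_ic_i\int_{-\infty}^Tg_i(t)\,dt,\qquad \|g\|_q^q=\int|g|^q\,d\mu .$$

For vectors $x$ and $g$, define the following sums over edges:

$$\mathcal F(x,g)=\sum_{\{i,j\}}f_{ij}(x_i-x_j)(g_i-g_j),\qquad U(x)=\sum_{\{i,j\}}\int_0^{x_i-x_j}f_{ij}(s)\,ds\ \ge0 .$$

For every vector $g$ and every Lipschitz path $y$, we have a.e.

$$\sum_ic_i(w_i-v_i)g_i=\mathcal F(x,g),\qquad \frac{d}{dt}U(y)=\mathcal F(y,\dot y).\tag{5}$$

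Taking $g=v$ gives $\int(w-v)v\,d\mu=U(x(T))\ge0$, and hence the classical estimate

$$\|v\|_2\le\|w\|_2 .\tag{6}$$

The next lemma is the order property behind the completely accretive operators of Bénilan and Crandall (1991).

**Lemma 1.** Suppose that $y_i-x_i>y_j-x_j$ implies $g_i\ge g_j$. Then $\mathcal F(y,g)\ge\mathcal F(x,g)$.

*Proof.* Edge $\{i,j\}$ contributes $[f_{ij}(y_i-y_j)-f_{ij}(x_i-x_j)](g_i-g_j)$ to the difference. The two factors cannot have opposite signs. ∎

### 3.2 A universal gain bound

Introduce the forward maximal velocity and its level sets:

$$M_i(t)=\Big(\sup_{t<s\le T}\frac{x_i(s)-x_i(t)}{s-t}\Big)_+,\qquad \Omega_\ell=\{(i,t):t<T,\ M_i(t)>\ell\}.$$

The function $M$ is bounded, satisfies $M\ge v_+$ a.e., and is $O(1/|t|)$ as $t\to-\infty$. Thus $\mu(\Omega_\ell)<\infty$ for $\ell>0$, and $\|M\|_q<\infty$ for $q>1$.

The following lemma is the main step of the paper.

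**Lemma 2.** Under Assumption 2, every solution of (4) satisfies, for all $\ell>0$,

$$\int_{\Omega_\ell}(v-\ell)\,d\mu=0,\qquad \int_{\Omega_\ell}(v-\ell)(v-w)\,d\mu\le0 .\tag{7}$$

*Proof.* Define

$$y_i(t)=\max_{t\le s\le T}\{x_i(s)-\ell(s-t)\},\qquad b=y-x\ge0 .$$

These paths are Lipschitz, and they vanish at the leader. We have $\Omega_\ell=\{b>0\}$ and $b(T)=0$. There is also a time $t_0<0$ such that $b(t)=0$ for all $t\le t_0$.

The function $y_i(t)-\ell t=\max_{t\le s\le T}\{x_i(s)-\ell s\}$ is nonincreasing, and it is locally constant where $b_i>0$. Therefore, a.e.,

$$\dot y_i\le\ell,\qquad\text{with equality where }b_i>0 .\tag{8}$$

Since $\dot b_i=0$ a.e. on $\{b_i=0\}$, it follows that

$$-\dot b=v-\dot y=(v-\ell)\mathbf 1_{\Omega_\ell}.$$

Integration over $[t_0,T]$ proves the identity in (7).

If $b_i>b_j$, then $b_i>0$, and (8) gives $\dot y_i=\ell\ge\dot y_j$. Lemma 1 therefore yields $\mathcal F(x,\dot y)\le\mathcal F(y,\dot y)$. By (5),

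$$\int_{\Omega_\ell}(w-v)(v-\ell)\,d\mu=\int_{t_0}^T\big[\mathcal F(x,\dot x)-\mathcal F(x,\dot y)\big]dt\ \ge\ \Big[U(x)-U(y)\Big]_{t_0}^{T}.$$

The right side is zero, because $y=x$ at both ends. ∎

Exponents below $2$ require a second comparison path, which follows $x$ at a limited speed.

**Lemma 3.** Under Assumption 2, for every solution of (4) and every $\ell>0$ there is a function $g$ such that, a.e.,

$$\min\{|v|,\ell\}\le|g|\le\ell,\qquad\text{and}\qquad\int g^2\,d\mu\le\int wg\,d\mu .$$

*Proof.* Let $\operatorname{Sign}$ be the subdifferential of $|\cdot|$. The scalar inclusion $\dot b_i\in v_i-\ell\operatorname{Sign}(b_i)$ with $b_i(0)=0$ has a Lipschitz solution (Brezis, 1973). Set $y=x-b$ and $g=\dot y$, both zero for $t<0$. Then $g_i\in\ell\operatorname{Sign}(b_i)$.

Where $b_i\ne0$ we have $|g_i|=\ell$, and $g_i=v_i$ a.e. elsewhere. This proves the pointwise bounds.

If $b_i>b_j$, then $b_i>0$ or $b_j<0$, and in both cases $g_i\ge g_j$. Lemma 1, with $x$ and $y$ exchanged, gives

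$$\int(w-v)g\,d\mu=\int_0^T\mathcal F(x,\dot y)\,dt\ge U(y(T))\ge0 .$$

Moreover, $\int(v-g)g\,d\mu=\int\dot b\,g\,d\mu=\ell\sum_ic_i|b_i(T)|\ge0$. Adding these two inequalities completes the proof. ∎

**Theorem 1.** Under Assumption 2, every solution of (4), on any horizon, has the following properties.

(a) If $|w|\le\delta$, then for every $a\ge0$,

$$\int(|v|-a)_+^2\,d\mu\le e^{\,2-2a/\delta}\int w^2\,d\mu .\tag{9}$$

(b) For $1<q<\infty$, $\|v\|_q\le C_q\|w\|_q$, where

$$C_q=(q-1)^{-1/q}\quad(1<q\le2),\qquad C_q=\frac q2+3\quad(q>2).$$

(c) For every $\ell>0$, $\ \ell\,\mu\{|v|\ge\ell\}\le\|w\|_1$.

*Proof.* The class of systems (4) is preserved by $(x,w)\mapsto(sx,sw)$ for any real $s\ne0$. Hence we may normalize $w$, and every estimate for $v_+$ also holds for $(-v)_+$.

*(a)* Take $\delta=1$. For $a\le1$ the claim follows from (6), so let $a>1$. At each node and time, put

$$\Psi(\ell)=e^{2\ell}\Big[\big(v-\ell+\tfrac12\big)^2-w\big(v-\ell+\tfrac12\big)+\tfrac14\Big].$$

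Differentiation gives $\Psi'(\ell)=2e^{2\ell}(v-\ell)(v-\ell-w)$. Since $|w|\le1$,

$$\Psi(\ell)\ge e^{2\ell}\big(|v-\ell+\tfrac12|-\tfrac12\big)^2\ge e^{2\ell}(v-\ell)_+^2 .\tag{10}$$

The two parts of (7) together imply $\int_{\Omega_\ell}\Psi'(\ell)\,d\mu\le0$. Integrating over $1\le\ell\le a$ and using Fubini's theorem, we obtain

$$\int_{\Omega_1}\Psi(\min\{M,a\})\,d\mu\le\int_{\Omega_1}\Psi(1)\,d\mu .$$

We have $\Psi\ge0$ everywhere, and $M>a$ a.e. on $\{v>a\}$. By (10), the left side is therefore at least $e^{2a}\int(v-a)_+^2\,d\mu$. On the right side,

$$e^{-2}\Psi(1)=(v-1)(v-w)+\frac{1-w}{2},$$

so (7) bounds the integral by $e^2\mu(\Omega_1)$.

Finally, (7) gives $\mu(\Omega_1)=\int_{\Omega_1}v\,d\mu\le\mu(\Omega_1)^{1/2}\|v_+\|_2$. Hence

$$\int(v-a)_+^2\,d\mu\le e^{2-2a}\|v_+\|_2^2 .$$

Adding the same estimate for $-v$ and using (6) proves (9).

*(b), $q>2$.* Multiply the identity in (7) by $(q-1)\ell^{q-2}$ and the inequality by $(q-2)\ell^{q-3}$. Integrate both over $\ell>0$. With $z=v-\frac{q-1}{q}M$, the results are

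$$\int zM^{q-1}d\mu=0,\qquad \int\Big(z+\frac{q-1}{q}M-w\Big)\Big(z+\frac{M}{q(q-1)}\Big)M^{q-2}d\mu\le0 .$$

Expand the second integrand. The terms in $zM^{q-1}$ integrate to zero, and $z^2-wz\ge-w^2/4$. Thus

$$\frac1{q^2}\int M^q\,d\mu\le\frac14\int w^2M^{q-2}\,d\mu+\frac1{q(q-1)}\int|w|M^{q-1}\,d\mu .$$

By (6) we may assume $\|w\|_q>0$. Hölder's inequality shows that $X=\|M\|_q/(q\|w\|_q)$ satisfies

$$X^2-\frac{X}{q-1}-\frac14\le0 .$$

This quadratic is positive at $(q+3)/(2q)$, because $4q^2-3q-9>0$ for $q\ge2$. Consequently $\|v_+\|_q\le\|M\|_q\le\frac{q+3}{2}\|w\|_q$. Combining both signs multiplies the constant by $2^{1/q}\le1+1/q$, and the product is at most $q/2+3$.

*(b), $q\le2$.* The case $q=2$ is (6). For $q<2$, take $g$ from Lemma 3. Then

$$\int\min\{|v|,\ell\}^2d\mu\le\int g^2d\mu\le\int(2wg-g^2)\,d\mu\le\int\big[w^2-(|w|-\ell)_+^2\big]d\mu,$$

where the last step maximizes over $|g|\le\ell$. Multiplying by $\ell^{q-3}$ and integrating over $\ell>0$ gives

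$$\frac{2}{q(2-q)}\|v\|_q^q\le\frac{2}{q(2-q)(q-1)}\|w\|_q^q .$$

*(c)* Lemma 3 gives $\ell^2\mu\{|v|\ge\ell\}\le\int g^2d\mu\le\ell\|w\|_1$. ∎

**Remark 1.** Theor. 1 covers the finite-time protocol of Wang and Xiao (2010), which Zhang et al. (2026) use to estimate average power. Drive it by local load ramps $w_i$, starting from consensus:

$$\dot{\hat P}_i=-\beta\sum_ja_{ij}\operatorname{sign}(\hat P_i-\hat P_j)|\hat P_i-\hat P_j|^\eta+w_i,\qquad a_{ij}=a_{ji}\ge0 .$$

The ramps of the estimates then obey (a)–(c) for every graph, every $\beta>0$ and every $\eta>0$. In particular, graph $p$-Laplacian flows with $p>1$ have maximal $L^q$ regularity, uniformly in $p$ and in the graph.

**Remark 2.** If all $c_i>0$, any initial state $x^0$ can be handled. Replace $f_{ij}(s)$ by $f_{ij}(x^0_i-x^0_j+s)-f_{ij}(x_i^0-x_j^0)$, and subtract $c_i^{-1}\sum_jf_{ij}(x_i^0-x_j^0)$ from $w_i$.

### 3.3 A logarithmic peak bound

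A tail estimate controls peaks once their duration and the memory of the network are bounded. In this subsection the graph is connected, there is no leader, $n\ge2$ and all $c_i>0$. Suppose that the difference quotients of $f_{ij}$ lie in $[\underline a_{ij},\overline a_{ij}]$, with $\underline a_{ij}>0$. Put

$$A_i(x)=\frac1{c_i}\sum_{j\sim i}f_{ij}(x_i-x_j),\qquad \Lambda=\max_i\frac1{c_i}\sum_{j\sim i}\overline a_{ij}.$$

Let $|g|_c$ be the standard deviation of a vector $g$ under the weights $c$. Let $\lambda>0$ be the largest constant with $\sum_{\{i,j\}}\underline a_{ij}(g_i-g_j)^2\ge\lambda|g|_c^2$ for all $g$. Define

$$N=\frac{\Lambda}{\lambda\,c_{\min}},\qquad G=\frac12\ln N+\ln\ln(4N)+6 .\tag{11}$$

Testing with the indicator of a node of smallest weight gives $\lambda\le2\Lambda$, so $N\ge1$.

**Theorem 2.** Under Assumption 2 and the conditions of this subsection, $|w|\le\delta$ implies

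$$|A_i(x(t))|\le G\delta\qquad\text{for all }i\text{ and all }t\ge0 .$$

*Proof.* Take $\delta=1$. For paths $x,z$ that satisfy the differential equation with inputs $w,w'$,

$$\tfrac12\tfrac{d}{dt}|x-z|_c^2\le-\lambda|x-z|_c^2+|x-z|_c\max_i|w_i-w_i'| .$$

In particular, $|x(t)|_c\le1/\lambda$.

Fix $t$, and set $h=\ln(4N)$ and $t_0=(t-h/\lambda)_+$. Let $z$ have the same input as $x$, with $z(t_0)=0$. Then $|x(t)-z(t)|_c\le e^{-h}/\lambda$, so for all $i$,

$$|A_i(x(t))-A_i(z(t))|\le2\Lambda c_{\min}^{-1/2}e^{-h}/\lambda\le\tfrac12 .\tag{12}$$

Let $Q$ be the maximum of $|A_i(z(s))|$ over all nodes and all $s\in[t_0,t]$, attained at $(i,s_1)$. Suppose that $Q>Q_0:=G-1$, and note that $Q_0>5$.

Since $\dot z=w-A(z)$, the function $A_i(z(\cdot))$ has Lipschitz constant $L=2\Lambda(Q+1)$. It vanishes at $t_0$, so $s_1-t_0>3/(2L)$. On $[s_1-3/(2L),s_1]$ we have a.e.

$$|\dot z_i(s)|-\big(Q-\tfrac52\big)\ge\tfrac32-L(s_1-s).$$

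Apply (9) to $z$ with $a=Q-5/2$. This gives $9c_{\min}/(8L)\le e^{7-2Q}h/\lambda$, that is,

$$\frac{e^{2Q}}{Q+1}\le\frac{16}{9}e^7Nh .$$

The left side increases with $Q$. Also $e^{2Q_0}=e^{10}Nh^2$ and $Q_0+1\le\frac32h+6\le6h$. The left side therefore exceeds $e^{10}Nh/6$, which is a contradiction because $e^3>32/3$. Hence $Q\le G-1$, and (12) finishes the proof. ∎

### 3.4 Mode preservation under fixed-share droop

Under (3), use the time variable $\sigma=kDt$ and set

$$x_i=\theta_i-\theta_i^0-\int_0^t(\omega^*-kD)\,dt',\qquad f_{ij}(s)=\frac{B_{ij}}{D}\big[\sin(\theta_i^0-\theta_j^0+s)-\sin(\theta_i^0-\theta_j^0)\big].\tag{13}$$

Then (1) and (3) become (4) with $w=-u$, and

$$\frac{P_i}{c_iD}=1+u_i+A_i(x)=1-v_i .\tag{14}$$

To exclude loss of synchronism, only a static condition is needed.

**Assumption 3.** There are $\gamma\in(0,\pi/2)$ and $R\in(0,1]$ with the following properties. The vector $\theta^0$ is $\gamma$-cohesive. For every $p$ with $\sum_ip_i=0$ and $|p_i|\le Rc_iD$, the equations

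$$\sum_jB_{ij}\sin(\theta_i-\theta_j)=c_iD-D_i^0+p_i$$

have a $\gamma$-cohesive solution.

Let $\Theta$ be the supremum of $|(\theta_i-\theta_i^0)-(\theta_j-\theta_j^0)|$ over these solutions and all pairs of buses. It is at most $2\gamma$ times the diameter of the graph.

From now on, $G$ is given by (11) with $\underline a_{ij}=B_{ij}\cos\gamma/D$ and $\overline a_{ij}=B_{ij}/D$. These are the slope bounds of the *modified system*, in which the sine is continued linearly with slope $\cos\gamma$ outside $[-\gamma,\gamma]$.

**Lemma 4.** Under Assumptions 1 and 3, suppose that $\max_i|A_i(x)|\le R$ in the modified system. Then $\theta^0+x$ is $\gamma$-cohesive, and $|x_i-x_j|\le\Theta$ for all $i,j$.

*Proof.* Apply Assumption 3 with $p_i=c_iDA_i(x)$. The resulting $\theta$ satisfies $A(\theta-\theta^0)=A(x)$. The couplings are strictly increasing and the graph is connected. Pairing this equality with $\theta-\theta^0-x$ therefore shows that this vector is constant. ∎

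**Theorem 3.** Consider (1) and (3) under Assumption 1.

(a) Suppose that $\theta(t)$ is $\pi/2$-cohesive on $[0,T]$. Then $\|P/(cD)-1\|_q\le C_q\|u\|_q$ for $1<q<\infty$. Moreover,

$$\frac1T\sum_ic_i\big|\{t\le T:P_i(t)\le0\}\big|\le e^{\,4-2/\delta},\qquad \frac1{DT}\sum_i\int_0^T(-P_i)_+\,dt\le\frac\delta2\,e^{\,3-2/\delta}.\tag{15}$$

(b) Suppose that Assumption 3 holds and $(G+1)\delta<R$. Then $\theta(t)$ is $\gamma$-cohesive for all $t\ge0$, and

$$|P_i(t)-c_iD|\le(G+1)\delta\,c_iD<c_iD .$$

In particular, no unit ever charges.

*Proof.* (a) Continue the sine by constants outside $[-\pi/2,\pi/2]$. This leaves the trajectory unchanged, and Assumption 2 then holds. The $L^q$ bound follows from Theorem 1(b) and (14). For (15), apply (9) to the elementary inequalities

$$\mathbf 1_{\{v\ge1\}}\le\frac{(v-1+\delta)_+^2}{\delta^2},\qquad (v-1)_+\le\frac{(v-1+\delta/2)_+^2}{2\delta}.$$

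(b) In the modified system, Theorem 2 gives $|A_i(x)|\le G\delta<R$. By Lemma 4 its trajectory is $\gamma$-cohesive, so it is also the unique trajectory of (1) and (3). The power bound follows from (14). ∎

**Remark 3.** For $\delta=0.2$, (15) limits the time spent charging to $0.25\%$. The absorbed energy is less than $10^{-4}$ of the nominal energy supplied. These figures hold for any number of units.

**Remark 4.** The power flows in Assumption 3 with $R=\delta$ must exist even for all admissible constant loads to have $\gamma$-cohesive steady states. Arbitrarily fast loads thus cost at most the factor $G+1$.

A path between two buses has fewer than $n$ lines, so $\lambda\ge4B_{\min}\cos\gamma/(nD)$. Hence

$$N\le\frac{n^2B_{\max}}{4c_{\min}^2B_{\min}\cos\gamma}.$$

In particular, $G=O(\ln n)$ when $B_{\max}/B_{\min}$, $1/c_{\min}$ and $1/\cos\gamma$ are polynomial in $n$.

**Remark 5.** A distributed secondary controller may produce unequal nominal frequencies $\omega^*+kD\,s_i(t)$. In that case $w=s-u$ and $P_i/(c_iD)=1+s_i-v_i$. A bounded disagreement $s$ therefore enters Theorems 1 and 2 as an additional input.

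### 3.5 Simultaneous depletion under SoC-based droop

Under (2) the shares change with the stored energies. Since the bounds above allow arbitrary bounded inputs, this change can be absorbed into $w$.

**Theorem 4.** Let Assumptions 1 and 3 hold, with $2(G+1)\delta\le R$. Consider (1) and (2) with

$$m=\max\{\kappa E_a,\ 8\Theta/\delta\},\qquad\kappa>0 .$$

Let $T_E$ be the time at which $\int_0^t\sum_iD_i\,dt'$ reaches $S(0)$. The solution exists and is $\gamma$-cohesive on $[0,T_E)$, and on this interval

$$|P_i-c_iD|\le(2G+1)\delta\,c_iD<c_iD,\qquad e^{-\delta/4}\le\frac{e_i}{c_iS}\le e^{\delta/4}.$$

Thus every unit discharges throughout, and all units become empty exactly at $T_E$.

*Proof.* Work with the modified sine, on the maximal interval of existence with all $e_i>0$. Put

$$\rho_i=\frac{e_i}{c_iS},\qquad d\sigma=\frac{mD}{S}\,dt,\qquad x_i=\theta_i-\theta_i^0-\int_0^t\Big(\omega^*-\frac{mD}{S}\Big)dt' .$$

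The first equality in (14) still holds, and $dx_i/d\sigma=1-P_i/(c_iD\rho_i)$. Hence $x$ solves (4) in the time $\sigma$, with

$$w_i=-u_i+\Big(1-\frac1{\rho_i}\Big)\frac{P_i}{c_iD}.$$

Consider any interval $[0,t_1]$ on which, for all $i$,

$$|A_i(x)|\le R-\delta,\qquad|\rho_i-1|\le\delta/3 .\tag{16}$$

Both inequalities are strict at $t=0$. On this interval $0\le P_i\le2c_iD$, so $m$ is nonincreasing and $|w|\le2\delta$. Theorem 2 gives

$$|A_i(x)|\le2G\delta\le R-2\delta .$$

By Lemma 4, $\theta$ is $\gamma$-cohesive and $|x_i-x_j|\le\Theta$.

Next, (2) implies

$$\frac{d}{dt}\ln\frac{\rho_i}{\rho_j}=\frac1m\,\frac{d}{dt}(x_i-x_j).$$

Integrate by parts, using that $1/m$ is nondecreasing. This yields $|\ln(\rho_i/\rho_j)|\le2\Theta/m\le\delta/4$. Since $\sum_ic_i\rho_i=1$, we obtain $|\ln\rho_i|\le\delta/4$, and so $|\rho_i-1|<\delta/3$.

Both inequalities in (16) have improved strictly. By continuity they hold on the whole maximal interval, and the trajectory solves the original equations there.

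Finally, $\dot S=-\sum_iD_i\le-(1-\delta)D<0$, so $T_E$ is finite. On compact subintervals of $[0,T_E)$, the energies $e_i=c_i\rho_iS$ stay away from zero and the frequencies stay bounded. The maximal interval is therefore $[0,T_E)$, and every $e_i$ tends to zero at $T_E$. ∎

**Remark 6.** Until the floor becomes active, the controller in Theorem 4 is the SoC-based law (2) with $m=\kappa E_a$. With $\omega^*=\omega^r+mD/S$, where $\omega^r$ is the reference frequency, the proof also gives

$$|\omega_i-\omega^r|\le2(G+1)\delta\,\frac{mD}{S}.$$

The factor $mD/S$ stays within $e^{\pm\delta/4}$ of its initial value while the floor is inactive. It diverges as $S\to0$, so bounded frequency is not claimed in the final stage.

## 4 Some Extremal Cases

Three constructions show that the bounds have the correct size.

**Theorem 5.**

(a) Fix $\delta\in(0,1]$. Over all networks and loads covered by Theorem 3(a), the supremum of the time fraction in (15) lies between $e^{-2/\delta}$ and $e^{4-2/\delta}$.

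(b) The best constant in Theorem 1(b) is at least $q^*/2-1$, where $q^*=\max\{q,q/(q-1)\}$.

(c) On a ring of $n\ge8$ equal units with sufficiently strong equal lines, under (3), an admissible load forces charging whenever $2/\ln n\le\delta\le1$. No admissible load does so when $\delta\le(2/3-o(1))/\ln n$.

It suffices to construct linear examples. Indeed, take a connected network with $c_i>0$, couplings $f_{ij}(s)=a_{ij}s$ and input $w$. Choose

$$B_{ij}=\beta a_{ij},\quad D=1,\quad D_i^0=c_i,\quad \theta^0=0,\quad u=-w,\quad \omega^*=k=1/\beta .$$

Then $x=\beta\theta$ solves (4) with couplings $\beta a_{ij}\sin(s/\beta)$. As $\beta\to\infty$ on a fixed horizon, the angles tend to zero, and $1-P_i/c_i$ converges uniformly to the velocity of the linear network.

The next lemma adapts the frequency-separation argument of Bourgain (1983).

**Lemma 5.** Let $\varepsilon_1,\dots,\varepsilon_{2K}$ be independent two-valued random variables. Let $\xi_0=0,\xi_1,\dots,\xi_{2K}$ be a martingale in their filtration, and put $\zeta=\sum_{j\text{ odd}}(\xi_j-\xi_{j-1})$.

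There is a sequence of connected linear networks and inputs on $[0,1]$, with $|w|\le\max|\xi_{2K}|$, for which the law of $(w,v)$ under $\mu$ converges to that of $(\xi_{2K},\zeta)$.

*Proof.* The nodes are the possible values of $(\varepsilon_2,\varepsilon_4,\dots,\varepsilon_{2K})$, and $c$ is their law. Let $\mathsf E_j$ denote averaging over $\varepsilon_j$. For an integer $\nu$, take

$$A=\sum_{j\text{ even}}\nu^j(I-\mathsf E_j).$$

This has the form (4): nodes $i,i'$ that differ only in $\varepsilon_j$ are joined with weight $\nu^jc_ic_{i'}/(c_i+c_{i'})$.

For odd $j$, realize $\varepsilon_j$ as a step function of a uniform phase $\phi_j\in\mathbb R/\mathbb Z$. For a function $F$ of the node and the phases, let $F^\nu$ result from substituting $\phi_j=\nu^jt$. Weyl's criterion gives $\int F^\nu d\mu\to\mathbb EF$ for Riemann integrable $F$. Take $w=\xi_{2K}^\nu$. It remains to show that $\|v-\zeta^\nu\|_2\to0$.

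Consider a nonconstant basis function

$$F=\exp\Big(2\pi\mathrm i\sum_{j\text{ odd}}l_j\phi_j\Big)\chi,\qquad\chi=\prod_{j\in J}(\varepsilon_j-\mathbb E\varepsilon_j),$$

where the $l_j$ are integers and $J$ is a set of even indices. Its *top index* is the largest $j$ with $l_j\ne0$ or $j\in J$. The velocity produced by the input $F^\nu$ is

$$\frac{\mathrm i\varpi e^{\mathrm i\varpi t}+\alpha e^{-\alpha t}}{\mathrm i\varpi+\alpha}\,\chi,\qquad \varpi=2\pi\sum_jl_j\nu^j,\quad\alpha=\sum_{j\in J}\nu^j .$$

If the top index is odd, then $\alpha/\varpi\to0$, and the velocity differs from $F^\nu$ by $o(1)$ in $L^2$. If it is even, then $\varpi/\alpha\to0$ and $\alpha\to\infty$, and the velocity tends to zero in $L^2$.

Each $\xi_j-\xi_{j-1}$ is a mean-square limit of finite combinations of basis functions with top index $j$. By (6), the approximation errors are not amplified. Linearity completes the proof. ∎

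### 4.1 Case 1. The time spent charging

Fix $a>1/\delta$ and an integer $K>a$, and put $\epsilon=a/K$. Define a martingale in $K$ rounds, each of which starts at $0$:

- At the odd step it moves to $\epsilon\delta$ with probability $1/(1+\epsilon)$. Otherwise it moves to $-\delta$ and stops.
- At the even step it returns to $0$ with probability $1-\epsilon$. Otherwise it moves to $\delta$ and stops.

Then $|\xi_{2K}|\le\delta$. With probability $\big(\frac{1-\epsilon}{1+\epsilon}\big)^K$ the martingale never stops, and in that event $\zeta=a\delta>1$. By Lemma 5, $\liminf_\nu\mu\{v>1\}$ is at least this probability.

Letting $K\to\infty$ and then $a\downarrow1/\delta$ gives $e^{-2/\delta}$. Together with (14) and (15), this proves Theorem 5(a). ∎

### 4.2 Case 2. The $L^q$ gain

Burkholder (1984) proved that $q^*-1$ is the best constant in

$$\Big\|\sum_j\pm(\xi_j-\xi_{j-1})\Big\|_q\le C\,\Big\|\sum_j(\xi_j-\xi_{j-1})\Big\|_q$$

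for deterministic signs. The constant is the same for finite dyadic martingales (Hytönen et al., 2016, Chapter 4).

After zero differences are inserted, the signs may be taken to alternate. The sum on the left is then $2\zeta-\xi_{2K}$. Thus the supremum of $\|\zeta\|_q/\|\xi_{2K}\|_q$ is at least $(q^*-2)/2$.

In Lemma 5, $\|w\|_q\to\|\xi_{2K}\|_q$ and $\liminf\|v\|_q\ge\|\zeta\|_q$. This proves Theorem 5(b). ∎

### 4.3 Case 3. A ring of equal units

Let $c_i=1/n$, and let $A=\mathcal L$ be the Laplacian of the ring. For $1\le l\le n/2$, the vector $(\cos(2\pi lj/n))_j$ has eigenvalue $\lambda_l=4\sin^2(\pi l/n)$. Its entries are bounded by $1$, and its entry at node $n$ is $1$. Hence

$$H(t):=\sum_j\big|(\mathcal Le^{-t\mathcal L})_{nj}\big|\ge\max_l\lambda_le^{-\lambda_lt}.$$

Consecutive eigenvalues have ratio at most $4$, and the largest is at least $3$. So for $1/3\le t\le1/\lambda_1$, some $\lambda_lt$ lies in $[1/2,2]$, and $H(t)\ge1/(4t)$.

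Put $T=1/\lambda_1$. Choose $w_j(T-t)=-\delta\operatorname{sign}(\mathcal Le^{-t\mathcal L})_{nj}$ for $0\le t\le T$, and $w_n=\delta$ after time $T$. Variation of constants gives

$$v_n(T^+)=\delta\Big(1+\int_0^TH\,dt\Big)\ge\delta\Big(1+\frac14\ln\frac{3n^2}{4\pi^2}\Big)>\frac\delta2\ln n .$$

If $\delta\ge2/\ln n$, then $v_n>1$ on an interval, and unit $n$ charges.

For the other direction, the inverse function theorem shows that strong lines satisfy Assumption 3 with $R=1$ and $\gamma=\pi/3$. Then $N=4n/\lambda_1\le n^3/4$, so $G+1\le(3/2+o(1))\ln n$. Theorem 3(b) completes the proof of Theorem 5(c). ∎

## 5 Conclusions

Fixed undirected first-order networks with continuous monotone couplings, started at equilibrium, satisfy $L^q$ and exponential velocity bounds with universal constants. For lossless fixed-share droop networks with line angles within $\pi/2$, the worst fraction of time spent charging is of order $e^{-2/\delta}$. Static feasibility with a logarithmic margin eliminates charging altogether, and rings show that a logarithm is necessary. With a gain floor and twice the margin, SoC-based droop keeps all units discharging until they are empty together.

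The proofs use a time-independent potential and first-order dynamics. Lossy lines, voltage dynamics, power filters, switching topologies and fluctuating loads at buses without a BESS are not covered.
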